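# The Euler, Hamiltonian and Pontryagin Conditions Need Not Share an Adjoint Arc under Limiting Transversality

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study hybrid systems whose control sets depend in a Lipschitz way on the switching point. The Euler inclusion, the Hamiltonian inclusion and the nonsmooth Pontryagin equation are three forms of the adjoint equation, each normally paired with a transversality condition that uses the limiting subdifferential. For convex velocity sets, one arc satisfies the first two. We prove that this fails without convexity, for a global minimizer of a problem in $\mathbb R^6$ with free final point and Lipschitz cost. In a related problem the three sets of adjoint arcs are nonempty and pairwise disjoint. On the positive side, we consider free final point problems whose velocities depend only on a constant component of the state. For these, a common arc exists whenever the covectors that satisfy the maximum condition lie on a line. In the example in $\mathbb R^6$ they fill a set of dimension two.**

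*Index Terms*— **Optimal control, hybrid systems, differential inclusions, necessary conditions, adjoint arc**

## I. INTRODUCTION

A hybrid system moves through finitely many control systems, its locations, according to a switching rule. The Hybrid Maximum Principle [14], [17] extends the Pontryagin Maximum Principle (PMP) to such systems, provided that switchings do not restrict the controls. Garavello and Piccoli [6], [7] considered rules under which the controls available in a location depend on the point where it is entered. A needle variation then cannot be continued with the reference control. Their Hybrid Necessary Principle replaces the maximum condition by inequalities, for an adjoint arc that depends on the chosen cone of variations. One would like to recover what PMP gives for smooth systems: a single arc that obeys all the standard first order conditions, and so reduces the search for optimal trajectories to one boundary value problem.

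When the restriction is pointwise and Lipschitz, the system is a differential inclusion, and there are three standard candidates for the adjoint equation. The first prolongs variations along a Lipschitz selection. For a classical control system it is Clarke's nonsmooth version of the Pontryagin equation, see [3], [10]. The second is the Euler inclusion [13], [8], [21]. The third is the Hamiltonian inclusion [3], [4], [9]. In their modern form all three come with *limiting transversality*, that is, with a boundary condition expressed by the nonconvex subdifferential of Mordukhovich; see [19].

For convex velocity sets, Loewen and Rockafellar [12] proved that one arc satisfies both the Euler and the Hamiltonian inclusion. The refined Euler inclusion was later shown to imply the Hamiltonian one in that case [15], [8], [1]. Without convexity both inclusions are still necessary for strong minimizers [4], [9], but the proofs produce two possibly different arcs. To our knowledge it has remained undecided whether they can be taken equal.

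We show that in general they cannot. The example in Section IV has four locations, state space $\mathbb R^6$, a free final point and a Lipschitz semialgebraic cost. It has a global minimizer for which no arc satisfies limiting transversality together with both inclusions, even in their fully convexified forms. The Pontryagin equation is likewise incompatible with each of the other two, and this happens even for convex velocity sets. Hence, under limiting transversality, no condition on one arc that implies two of the three is necessary for all Lipschitz problems.

We also locate the threshold, for the class of Definition 1 below, in which the velocities depend only on a constant component of the state. In this class the three conditions hold with one arc if the covectors satisfying the maximum condition lie on a line. Dimension two is enough for the failure.

Earlier negative results are of a different kind. The conditions are known not to be equivalent [10], but this does not prevent a minimizer from having a common arc. Vinter [20] showed that the Hamiltonian inclusion alone can fail for a $W^{1,1}$ local minimizer that is not a strong one. Sussmann [18], using an example of Bressan [2], showed that limiting transversality can fail for non-Lipschitz dynamics. Here the data are Lipschitz, the minimum is global, and each condition holds separately. The shape of our cost, which couples two planes, was suggested by Bressan's example in $\mathbb R^4$.

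Section II defines the problem and recalls the known principles. Section III proves the positive result. Section IV constructs the example and proves the main theorem.

## II. BASIC DEFINITIONS AND KNOWN PRINCIPLES

We write $\partial$ for the limiting subdifferential, $\partial^C=\operatorname{co}\partial$ for Clarke's gradient of a Lipschitz function, and $N$ for the limiting normal cone. Their calculus is taken from [16]. We set $a^+=\max\{a,0\}$. For a nonempty compact convex set $\Omega$, we set
$$m_\Omega(w)=\min_{\zeta\in\Omega}\langle\zeta,w\rangle .$$
This function is positively homogeneous and superadditive.

*Definition 1:* A *restricted hybrid problem* consists of

1) times $0=t_0<\dots<t_\nu=T$;
2) multifunctions $U_1,\dots,U_\nu$ from $\mathbb R^d$ to $\mathbb R^n\times\mathbb R^l$, with nonempty compact values, Lipschitz for the Hausdorff distance;
3) a Lipschitz function $g:\mathbb R^d\times\mathbb R^n\to\mathbb R$ and a vector $\gamma\in\mathbb R^l$.

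A *trajectory* is an absolutely continuous map $x=(z,v,y)$ from $[0,T]$ to $\mathbb R^d\times\mathbb R^n\times\mathbb R^l$ such that $v(0)=0$, $y(0)=0$ and, a.e. on $[t_{j-1},t_j]$,
$$\dot z=0,\qquad (\dot v,\dot y)=u(t)\in U_j(z(t_{j-1})).$$
It is *optimal* if it minimizes
$$g(z(T),v(T))+\langle\gamma,y(T)\rangle$$
over all trajectories. The point $z(0)$ and the final point are free.

This is a hybrid system in the sense of [6], with fixed history and switching times, in which the controls available in location $j$ depend on the switching point. Put $U(t,z)=U_j(z)$ for $t\in[t_{j-1},t_j[$. The trajectories solve the differential inclusion
$$\dot x\in F(t,x):=\{0\}\times U(t,z),$$
whose Hamiltonian is $H(t,x,\psi)=\max\{\langle\psi,f\rangle: f\in F(t,x)\}$.

Fix a trajectory $\hat x=(\hat z,\hat v,\hat y)$ with control $\hat u$.

*Definition 2:* A *prolongation* of $\hat u$ is a selection $\sigma(t,z)\in U(t,z)$, measurable in $t$ and uniformly Lipschitz in $z$, such that $\sigma(t,\hat z)=\hat u(t)$.

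*Definition 3:* An *adjoint arc* is an absolutely continuous map $\psi=(\psi_z,\psi_v,\psi_y)$ that satisfies the limiting transversality condition
$$\psi_z(0)=0,\qquad -(\psi_z(T),\psi_v(T))\in\partial g(\hat z,\hat v(T)),\qquad \psi_y(T)=-\gamma. \tag{1}$$

We consider the following conditions, each required for a.e. $t$. They are the maximum condition, the Pontryagin equation for a prolongation $\sigma$, the Euler inclusion and the Hamiltonian inclusion:
$$\langle\psi,\dot{\hat x}\rangle=H(t,\hat x,\psi), \tag{M}$$
$$-\dot\psi\in\partial^C_x\langle\psi,(0,\sigma(t,z))\rangle\big|_{x=\hat x}, \tag{P}$$
$$\dot\psi\in\operatorname{co}\{\xi:(\xi,\psi)\in N_{\operatorname{gph}F(t,\cdot)}(\hat x,\dot{\hat x})\}, \tag{E}$$
$$-\dot\psi\in\operatorname{co}\{\xi:(\xi,\dot{\hat x})\in\partial H(t,\hat x,\psi)\}. \tag{HI}$$
Here $\partial H$ is taken with respect to $(x,\psi)$. The last two imply, respectively, Clarke's fully convexified inclusions
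$$(\dot\psi,\psi)\in\overline{\operatorname{co}}\,N_{\operatorname{gph}F(t,\cdot)}(\hat x,\dot{\hat x}), \tag{E$'$}$$
$$(-\dot\psi,\dot{\hat x})\in\partial^CH(t,\hat x,\psi). \tag{HI$'$}$$
Since the data depend on $x$ only through $z$, each of these five inclusions forces $\psi_v$ and $\psi_y$ to be constant.

*Remark 1:* Nothing is lost by taking the cost multiplier equal to one in (1). If it were zero, then $\psi(T)=0$, and each of (P), (E), (HI′) would give $\psi\equiv0$.

**Known principles** (see [4], [8], [19]). *If $\hat x$ is optimal, then some adjoint arc satisfies (M) and (E), and some adjoint arc satisfies (M) and (HI). If $F$ is the velocity set of a control system that is uniformly Lipschitz in the state and has a fixed control set, and $\sigma$ is obtained by freezing the optimal control, then some adjoint arc satisfies (M) and (P).*

Our proofs do not use these statements. They use the following one.

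**Dualization theorem** ([15], [8], [1]; see also [19, Section 7.6]). *If $F(t,\cdot)$ is Lipschitz with nonempty compact convex values, then (E) implies (HI).*

## III. A COMMON ADJOINT ARC IN DIMENSION ONE

For $p\in\mathbb R^n$ put $\omega(p)=(p,-\gamma)$.

*Definition 4:* We denote by $\Lambda$ the closed convex set of all $p\in\mathbb R^n$ such that $\hat u(t)$ maximizes $\langle\omega(p),\cdot\rangle$ on $U(t,\hat z)$ for a.e. $t$.

We need two lemmas. The first compares the Euler inclusions of nested multifunctions. It is a quantitative variant of the squeeze theorem of Lewis and Lucchetti [11].

*Lemma 1:* Let $G_1\subset\dots\subset G_k$ be Lipschitz multifunctions with nonempty compact values, and let $\hat u\in G_1(\hat z)$ maximize $\langle\omega,\cdot\rangle$ on $G_k(\hat z)$. For $\delta\ge0$ define
$$A_i^\delta=\operatorname{co}\{q:(-q,\omega')\in N_{\operatorname{gph}G_i}(\hat z,\hat u)\text{ for some }\omega',\ |\omega'-\omega|\le\delta\}$$
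and $D^\delta=\bigcap_iA_i^\delta$. The sets $D^\delta$ are nonempty, compact and convex, and they decrease to $D^0$ as $\delta\downarrow0$. For $\delta>0$ and every $\xi$,
$$\liminf_{s\downarrow0}\ \frac1s\min_{|\omega'-\omega|\le\delta}\ \max_{u\in G_k(\hat z+s\xi)}\langle\omega',u-\hat u\rangle\ \ge\ m_{D^\delta}(\xi). \tag{2}$$

*Proof:* The normal cones are closed, and their elements $(-q,\omega')$ satisfy $|q|\le C|\omega'|$, where $C$ is a Lipschitz constant. By Carathéodory's theorem the sets $A_i^\delta$ are compact and decrease to $A_i^0$. It remains to treat $\delta>0$. Set
$$\phi_i(z)=\max_{u\in G_i(z)}\big[\langle\omega,u-\hat u\rangle-\delta|u-\hat u|\big].$$
These functions are Lipschitz, $\phi_1\le\dots\le\phi_k$, and $\phi_i(\hat z)=0$ with unique maximizer $\hat u$.

Suppose that $\phi_i$ is differentiable at $z$, and let $u$ be a maximizer there. Take a $C^1$ function $\tilde\phi\ge\phi_i$ near $z$ with the same value and gradient at $z$. On $\operatorname{gph}G_i$, the function
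$$(z',u')\mapsto\tilde\phi(z')-\langle\omega,u'-\hat u\rangle+\delta|u'-\hat u|$$
has a local minimum at $(z,u)$. Hence $(-\nabla\phi_i(z),\omega')\in N_{\operatorname{gph}G_i}(z,u)$ for some $\omega'$ with $|\omega'-\omega|\le\delta$. As $z\to\hat z$ we have $u\to\hat u$. Therefore $\partial^C\phi_i(\hat z)\subset A_i^\delta$.

Write $\xi=\xi_1+\dots+\xi_k$, and put $z_i=\hat z+s(\xi_1+\dots+\xi_i)$, $z_0=\hat z$. Then
$$\phi_i(z_i)\ge\phi_i(z_{i-1})+s\,m_{A_i^\delta}(\xi_i)-o(s).$$
Using $\phi_i\ge\phi_{i-1}$ and adding, we obtain
$$\liminf_{s\downarrow0}\frac{\phi_k(\hat z+s\xi)}s\ge\sum_im_{A_i^\delta}(\xi_i).$$
By the minimax theorem, the supremum of the right side over all decompositions of $\xi$ is $m_{D^\delta}(\xi)$ if $D^\delta\ne\emptyset$, and $+\infty$ otherwise. The left side is finite, so $D^\delta\neq\emptyset$. Finally, the min-max in (2) is at least $\phi_k(\hat z+s\xi)$. ∎

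The second lemma is the usual construction of descent curves, as in [5].

*Lemma 2:* Let $g$ be a Lipschitz function on a Euclidean space, and let $\Omega$ be a nonempty compact convex set disjoint from $\partial g(0)$. There are $c,\rho>0$ such that from every $w$ with $|w|\le\rho$ there starts a 1-Lipschitz curve $w(s)$, $0\le s\le\rho$, with
$$g(w(s))\le g(w)+m_\Omega(w(s)-w)-cs. \tag{3}$$

*Proof:* Choose $c,\rho$ so that $\operatorname{dist}(\partial g(w'),\Omega)>c$ for $|w'|\le2\rho$. The function $f=g-m_\Omega(\cdot-w)$ satisfies $\partial f\subset\partial g-\Omega$. Thus its subgradients in this ball have norm greater than $c$.

Fix an integer $K$ and put $w_0=w$. For $i<K$, let $w_{i+1}$ minimize $f+c|\cdot-w_i|$ on the closed ball with center $w_i$ and radius $\rho/K$. The minimizer cannot be an interior point, so $f(w_{i+1})\le f(w_i)-c\rho/K$. Interpolate linearly, let $K\to\infty$, and apply Ascoli's theorem. ∎

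*Theorem 1:* Let $\hat x$ be optimal for a restricted hybrid problem. Suppose that $\Lambda$ is contained in a line, as is always the case when $n=1$. Then one adjoint arc satisfies (M), (E) and (HI). If a prolongation $\sigma$ is given, the arc can be chosen to satisfy (P) as well.

*Proof:* We measure $z$ and $v$ from $\hat z$ and $\hat v(T)$, write $w=(z,v)$, and normalize $g(0)=0$. Let $L$ be a Lipschitz constant of $g$.

*Step 1: a dual form of optimality.* By the Lyapunov–Aumann theorem, the set
$$R(z)=\int_0^T(U(t,z)-\hat u(t))\,dt$$
is compact and convex. Optimality means that $g(z,v)+\langle\gamma,y\rangle\ge0$ for all $(v,y)\in R(z)$. Define
$$h(z,p)=\int_0^T\max_{u\in U(t,z)}\langle\omega(p),u-\hat u(t)\rangle\,dt+(|p|-L)^+ .$$
Equivalently, $h(z,p)$ is the maximum of
$$\langle p,v'+v''\rangle-\langle\gamma,y\rangle-L|v''| \tag{4}$$
over $(v',y)\in R(z)$ and $|v''|\le1$.

Let $S(w)$ be the set of maximizers of the concave function $p\mapsto\langle p,v\rangle-h(z,p)$. We have $h(z,p)\ge(|p|-L)^+-C|z|(1+|p|)$ for some constant $C$. So, near $w=0$, the map $S$ is upper semicontinuous with nonempty compact convex values.

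If $p\in S(w)$, then $v\in\partial_ph(z,p)$, so $v=v'+v''$ for a maximizer of (4). Since $g(w)\ge g(z,v')-L|v''|$, optimality gives
$$g(w)\ge h(z,p)-\langle p,v\rangle\qquad\text{for }p\in S(w). \tag{5}$$
At $w=0$ this shows that the nonnegative function $h(0,\cdot)$ has minimum zero. Therefore
$$I:=S(0)=\Lambda\cap\{|p|\le L\}$$
is a nonempty compact segment, possibly a point. Let $\tau(p)$ be the component of $p$ along a unit vector parallel to a line containing $I$.

*Step 2: the candidate arcs.* For $p\in I$ and a.e. $t$, apply Lemma 1 with $\omega=\omega(p)$ to the chain
$$\{\sigma(t,\cdot)\}\subset U(t,\cdot)\subset\operatorname{co}U(t,\cdot),$$
omitting the first term if no prolongation is given. The resulting sets $D^\delta(t,p)$ are bounded uniformly in $t$, and measurable in $t$ by [16, Chapter 14]. Their integrals $D^\delta(p)$ are nonempty, compact and convex. By dominated convergence of support functions, they decrease to $D^0(p)$. Inequality (2) and Fatou's lemma give, for $\delta>0$,
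$$\min_{|p'-p|\le\delta}h(z,p')\ge m_{D^\delta(p)}(z)-o(|z|). \tag{6}$$
The error is uniform in the direction of $z$, because both functions are Lipschitz in $z$.

Suppose that $(q,-p)\in\partial g(0)$ for some $p\in I$ and $q\in D^0(p)$. Write $q=\int_0^Tq(t)\,dt$ with $q(t)\in D^0(t,p)$, and put
$$\psi(t)=\Big(-\int_0^tq(s)\,ds,\ p,\ -\gamma\Big).$$
This is an adjoint arc satisfying (M). The three terms of the chain give (P), (E), and the Euler inclusion for $\operatorname{co}F$. The last one implies (HI) by the dualization theorem.

So assume that no such pair $(q,p)$ exists. We derive a contradiction.

*Step 3: descent points have a side.* For $p\in I$ and $\delta>0$, put
$$\Omega(p,\delta)=D^\delta(p)\times\{-p':|p'-p|\le\delta\}.$$
Call $(p,\delta)$ *admissible* if $\Omega(p,\delta)$ misses $\partial g(0)$. By compactness, for each $p\in I$ this holds for all small $\delta$.

Let $(p,\delta)$ be admissible, let $\Omega=\Omega(p,\delta)$, and fix $\varepsilon>0$. Consider the points satisfying
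$$w\ne0,\qquad g(w)\le m_\Omega(w)-\varepsilon|w|. \tag{7}$$
If $S(w)$ contains a point $p'$ with $|p'-p|\le\delta$, then (5) and (6) give $g(w)\ge m_\Omega(w)-o(|w|)$. So this cannot happen for small $w$ satisfying (7). For small $w$, the convex set $S(w)$ also lies within $\delta/4$ of $I$. Hence every sufficiently small solution of (7) satisfies exactly one of
$$\tau>\tau(p)+\delta/2\ \text{ on }S(w),\qquad \tau<\tau(p)-\delta/2\ \text{ on }S(w).$$
We call $w$ a *right* or a *left* point accordingly. By upper semicontinuity of $S$, the side is constant along any curve of such points.

A *descent sequence* for $(p,\delta)$ is a sequence $w_k\to0$ satisfying (7) for some $\varepsilon>0$. One exists by Lemma 2, applied at $w=0$. We say that $(p,\delta)$ is *of right type* if it has a descent sequence of right points.

*Step 4: the type is locally constant.* Let $(p,\delta)$ be admissible, and take $p'\in I$ with $|p'-p|\le\delta/2$ and $0<\delta'\le\delta/2$. Then $\Omega':=\Omega(p',\delta')\subset\Omega$, so $(p',\delta')$ is admissible and $m_\Omega\le m_{\Omega'}$.

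A descent sequence for $(p,\delta)$ is therefore one for $(p',\delta')$. Its terms eventually have the same side for both pairs, since $|\tau(p')-\tau(p)|\le\delta/2$. Thus if $(p,\delta)$ is of right type, so is $(p',\delta')$.

Conversely, let $w_k$ be a descent sequence of right points for $(p',\delta')$. Let $w_k(s)$ be the curves starting at $w_k$ that Lemma 2 gives for $\Omega$, restricted to $0\le s\le s_k:=|w_k|^{1/2}$. We may assume $\varepsilon\le c$. By (3) and superadditivity,
$$\begin{aligned}g(w_k(s))&\le m_{\Omega'}(w_k)+m_{\Omega'}(w_k(s)-w_k)-\varepsilon(|w_k|+s)\\&\le m_{\Omega'}(w_k(s))-\varepsilon(|w_k|+s).\end{aligned}$$
All points of these curves therefore satisfy (7) for $\Omega'$, and they tend to zero uniformly. So, for large $k$, $w_k(s_k)$ is a right point for $(p',\delta')$. Using (3) again, with $|w_k|=s_k^2$, we get for large $k$
$$g(w_k(s_k))\le m_\Omega(w_k(s_k))+O(s_k^2)-cs_k\le m_\Omega(w_k(s_k))-\tfrac c2|w_k(s_k)|.$$
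Thus $w_k(s_k)$ is a descent sequence for $(p,\delta)$. Since the sides agree, $(p,\delta)$ is of right type.

*Step 5: conclusion.* By Step 4, being of right type does not depend on the admissible $\delta$ and is locally constant in $p\in I$. It is therefore constant on $I$. Recall that $S(w)$ lies within $\delta/4$ of $I$ for small $w$. At the endpoint of $I$ where $\tau$ is least there are no small left points, so that endpoint is of right type. At the endpoint where $\tau$ is greatest there are no small right points. This is a contradiction. ∎

## IV. INCOMPATIBILITY OF THE THREE CONDITIONS

The previous proof uses the fact that a small ball separates a segment. We now show that the result fails when $\Lambda$ has dimension two.

Identify $\mathbb R^2$ with $\mathbb C$, with $\langle z,z'\rangle=\operatorname{Re}(\bar zz')$. The construction has two parts. We first build control sets for which two of the conditions together force the equation $q=p^2$, where $q=-\psi_z(T)$ and $p=\psi_v$. We then build a cost for which (1) excludes this equation and the reference trajectory is optimal.

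For real $a,b$ define
$$\ell(a,b)=\max_{|r|\le3}(rb-r^2a).$$
This function is convex, positively homogeneous and Lipschitz. For $|r|\le3$,
$$rb-\ell(a,b)\le r^2a,\qquad\text{with equality if }a\ge0,\ b=2ra. \tag{8}$$

*Definition 5:* The problem $\mathcal P_1$ has $z,v\in\mathbb C$, $y\in\mathbb R^2$, $\gamma=(1,0)$, and four locations with $t_j=j$. In location $j$, put $e_j=\exp(i\pi j/4)$ and write $z=e_j^2(a_j+ib_j)$ with $a_j,b_j$ real. The control set is
$$\begin{aligned}U_j(z)={}&\{(b_je_j,\ \ell(a_j,b_j)+s,\ 0):0\le s\le1\}\\&\cup\{(se_j,\ \ell(a_j^+,s),\ \pm1):-1\le s\le1\}.\end{aligned}$$
Let $\Delta(z,v)$ be the distance from $v$ to $\mathbb R\sqrt z$, which does not depend on the choice of the root. With $\eta=1/50$, the function $g$ is
$$g(z,v)=-|v|+\big(5|z|-|v|-\eta\,\Delta(z,v)\big)^+. \tag{9}$$
The problem $\mathcal P_2$ is obtained by replacing each $U_j$ with $\operatorname{co}U_j$. In both problems we take $\hat x\equiv0$ and, in location $j$, the prolongation
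$$\sigma(t,z)=(b_je_j,\ \ell(a_j,b_j),\ 0).$$

*Remark 2:* The displayed parametrization also makes $\mathcal P_1$ a classical control system with a fixed compact control set, and chattering controls do the same for $\mathcal P_2$. In both, $\sigma$ is obtained by freezing the reference control. So (P) is exactly the adjoint equation of Clarke's nonsmooth PMP.

For $p\in\mathbb C$ put $r_j=\langle p,e_j\rangle$. Then $4r_j^2e_j^2=p^2+2|p|^2e_j^2+\bar p^{\,2}e_j^4$. Since $\sum_je_j^2=\sum_je_j^4=0$, we get
$$\sum_{j=1}^4r_j^2e_j^2=p^2. \tag{10}$$

*Lemma 3:* The function $g$ is Lipschitz and positively homogeneous. If $(q,-p)\in\partial g(0,0)$, then $|p|\le2+\eta$ and $q\ne p^2$.

*Proof:* Homogeneity is clear. On $\{|v|>5|z|\}$ we have $g=-|v|$. On $\{|v|<6|z|\}$ the function $\Delta$ is locally Lipschitz, with constant $1$ in $v$ and at most $3$ in $z$. As $g$ is continuous at the origin, it is Lipschitz. Its constant in $v$ is at most $2+\eta$, so every subgradient $(q,-p)$ satisfies $|p|\le2+\eta$.

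There is no regular subgradient at the origin, because $g(0,v)=-|v|$. By homogeneity and closedness of the graph of $\partial g$, it is enough to show that $q\ne p^2$ for $(q,-p)\in\partial g(z,v)$ with $(z,v)\neq(0,0)$.

If $z=0$, then $q=0$ and $|p|=1$, and we are done.

Let $z\ne0$. Both $g$ and the equation $q=p^2$ are invariant under complex conjugation and under the rotations $(z,v)\mapsto(\exp(2i\theta)z,\exp(i\theta)v)$. So we may assume $z=\rho>0$. Near this point use the coordinates
$$z=\rho\exp(2i\theta),\qquad v=\exp(i\theta)W,\qquad W=X+iY.$$
In these coordinates
$$g=-|W|+(5\rho-|W|-\eta|Y|)^+,$$
which does not depend on $\theta$. At $\theta=0$,
$$\langle q,dz\rangle-\langle p,dv\rangle=\operatorname{Re}q\,d\rho-\langle p,dW\rangle+\big(2\rho\operatorname{Im}q-\langle p,iW\rangle\big)d\theta .$$
The coefficient of $d\theta$ must vanish.

If $W=0$, then $\operatorname{Re}q=5>|p|^2$, and we are done.

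Let $W\ne0$. The limiting subdifferential of $-|Y|$ at $0$ is $\{-1,1\}$. The chain rule therefore gives $\lambda\in[0,1]$ and a sign $\kappa=\pm1$, with $\kappa Y=|Y|$, such that
$$p=(1+\lambda)\frac W{|W|}+i\kappa\lambda\eta,\qquad q=5\lambda+i\kappa\lambda\eta\,\frac X{2\rho}.$$
Moreover, $\lambda>0$ is possible only if $|W|\le5\rho$. Using conjugation and the map $v\mapsto-v$, we may assume $\kappa=1$ and $W=|W|\exp(i\varphi)$ with $0\le\varphi\le\pi/2$. Then
$$\operatorname{Re}p=(1+\lambda)\cos\varphi,\qquad \operatorname{Im}p\ge\lambda\eta,\qquad |p|\ge1+\lambda .$$

Suppose that $q=p^2$. Then $q\neq0$, so $\lambda>0$. Hence $\operatorname{Re}p^2=5\lambda>0$, which forces $\cos\varphi>0$. Comparing imaginary parts,
$$2(1+\lambda)\lambda\eta\cos\varphi\le\operatorname{Im}p^2=\operatorname{Im}q\le\tfrac52\lambda\eta\cos\varphi .$$
Thus $\lambda\le1/4$. Comparing moduli,
$$(1+\lambda)^2\le|p|^2=|q|\le5\lambda+\tfrac52\lambda\eta\le6\lambda .$$
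This says that $1-4\lambda+\lambda^2\le0$, which is false for $0<\lambda\le1/4$. ∎

*Lemma 4:* Every trajectory of $\mathcal P_2$, and hence of $\mathcal P_1$, has cost at least $(|z|+|v(4)|)/100$. In particular, $\hat x\equiv0$ is optimal for both problems.

*Proof:* Let $|p|\le3$. By (8), every velocity in $U_j(z)$ satisfies $\langle p,\dot v\rangle-\dot y_1\le r_j^2a_j^+$, and so does every velocity in its convex hull. For $j=1,2$ we have $a_{j+2}=-a_j$ and $r_j^2+r_{j+2}^2=|p|^2$. Also $a_1^2+a_2^2=|z|^2$. Integrating, and using $a^+=(a+|a|)/2$ and (10),
$$\begin{aligned}\langle p,v(4)\rangle-y_1(4)&\le\tfrac12\langle p^2,z\rangle+\tfrac12|p|^2(|a_1|+|a_2|)\\&\le\tfrac{1+\sqrt2}2\,|p|^2|z|.\end{aligned}$$
Take $p$ of modulus $2.03$ in the direction of $v(4)$. Since $(1+\sqrt2)/2<1.21$ and $1.21\cdot2.03^2<4.99$, we get
$$y_1(4)\ge2.03\,|v(4)|-4.99\,|z|.$$
On the other hand, $\Delta\le|v|$ gives $g(z,v)\ge5|z|-2.02|v|$. Adding the two inequalities proves the claim. ∎

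*Lemma 5:* Let $\psi$ be an adjoint arc for $\mathcal P_1$ or $\mathcal P_2$, with $\psi_v\equiv p$ and $\psi_y\equiv(-1,0)$. In location $j$:

1) condition (HI′) implies $-\dot\psi_z=\alpha e_j^2$ with $0\le\alpha\le r_j^2$;
2) condition (P), and in $\mathcal P_1$ each of (E) and (E′), is equivalent to
$$\langle-\dot\psi_z,z\rangle\ge r_jb_j-\ell(a_j,b_j)\qquad\text{for all }z\in\mathbb C. \tag{11}$$

*Proof:* The two problems have the same Hamiltonian, and $|r_j|<3$ by Lemma 3. Write a nearby covector as $(\psi_z,p,-\mu,\chi)$, with $\mu>0$ and $|r_j/\mu|<3$. Applying (8) with $r=r_j/\mu$, we find for $|z|<1/6$
$$H=|\chi|+\frac{r_j^2}{\mu}\,a_j^+. \tag{12}$$
The maximum is attained in the second part of $U_j(z)$, at $s=2r_ja_j^+/\mu$. Since $\nabla_za_j=e_j^2$, the first claim follows.

The function differentiated in (P) is the right side of (11). It is concave and vanishes at zero, so (P) is equivalent to (11).

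In $\mathcal P_1$, the second part of $U_j(z)$ stays away from the zero velocity. Near the origin, the graph of $F$ thus coincides with the closed convex cone
$$\{(x,\dot x):\ \dot z=0,\ \dot v=b_je_j,\ \dot y_1\ge\ell(a_j,b_j),\ \dot y_2=0\}.$$
Both (E) and (E′) say that $(\dot\psi,\psi)$ lies in the polar of this cone, and this is again (11). ∎

*Remark 3:* Inequality (11) comes from moving the switching point along a ray and following $\sigma$. It is a pointwise counterpart of the covector inequality of [6]. The Hamiltonian inclusion bounds the same quantity from the opposite side.

We can now state the main result.

*Theorem 2:* **(No common adjoint arc).** The trajectory $\hat x\equiv0$ is a global minimizer of $\mathcal P_1$ and of $\mathcal P_2$. In both problems, each of (P), (E), (HI) is satisfied, together with (M), by some adjoint arc. However, among the arcs satisfying the limiting transversality condition (1):

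1) in $\mathcal P_1$, none satisfies both (E′) and (HI′), and so none satisfies both (E) and (HI);
2) in $\mathcal P_1$ and in $\mathcal P_2$, none satisfies both (P) and (HI′);
3) in $\mathcal P_2$, none satisfies both (P) and (E).

*Proof:* Optimality is Lemma 4.

We first exhibit the separate arcs. Since $g=-|v|$ near $(0,1)$, homogeneity gives $(0,-1)\in\partial g(0,0)$. Take $\psi_v\equiv1$ and $\psi_y\equiv(-1,0)$. Then any $\psi_z$ vanishing at $0$ and $4$ gives an adjoint arc, and (M) holds by (12).

- The choice $-\dot\psi_z=e_j^2$ is allowed, because $\sum_je_j^2=0$. It satisfies (11), because $|r_j|\le1$ and $\ell(a,b)\ge|b|-a$. This gives (P) in both problems and (E) in $\mathcal P_1$.
- Now take $\psi_z\equiv0$. At small $x$ with $a_j<0$ we have $0\in\operatorname{co}F(t,x)$, and $H(t,\cdot,\psi)$ vanishes near $x$ by (12). So $(0,\psi)$ is a regular normal to the graph of $\operatorname{co}F(t,\cdot)$ at $(x,0)$. Letting $x\to0$ gives (E) in $\mathcal P_2$. By dualization, (HI) holds in both problems.

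Suppose next that an adjoint arc contradicts 1) or 2). Then $\psi_v\equiv p$ is constant, $\psi_y\equiv(-1,0)$, and both conclusions of Lemma 5 hold. In (11) take $a_j=1$ and $b_j=2r_j$. The left side is $\alpha$, and by (8) the right side is $r_j^2$. Hence $\alpha=r_j^2$, that is,
$$-\dot\psi_z=r_j^2e_j^2\qquad\text{a.e. in location }j.$$
Since $\psi_z(0)=0$, identity (10) gives $-\psi_z(4)=p^2$. Condition (1) now reads $(p^2,-p)\in\partial g(0,0)$, which contradicts Lemma 3.

Finally, the velocity sets of $\mathcal P_2$ are convex. So (E) implies (HI′) in that problem, and 3) follows from 2). ∎

*Corollary 1:* There is a restricted hybrid problem in $\mathbb R^{12}$, with an optimal trajectory and a prolongation, for which the three sets of adjoint arcs satisfying (P), (E) and (HI) are nonempty and pairwise disjoint.

*Proof:* Run $\mathcal P_1$ and $\mathcal P_2$ in independent variables and add the costs. The normal cone of a product, the subdifferential of a sum in separate variables, and the convex hull of a product are all products. So an arc satisfies one of the conditions exactly when both of its components do. Apply Theorem 2. ∎

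*Remark 4:* In $\mathcal P_1$ and $\mathcal P_2$, the set $\Lambda$ is the octagon $\{p:|r_j|\le3\text{ for all }j\}$. So the dimension bound in Theorem 1 is sharp. In particular, for each $d\ge2$, the inclusions (E) and (HI) have a common adjoint arc for all optimal trajectories of all restricted hybrid problems if and only if $n\le1$; larger dimensions are reached by adding idle variables. We have not decided the case $d=1$, $n\ge2$.

*Remark 5:* The failure is stable under perturbations of $g$. The compact set $\partial g(0,0)$ has positive distance from $\{(p^2,-p):p\in\mathbb C\}$, and Lemma 4 gives linear growth of the cost. So optimality and claims 1)–3) persist when any function of $(z,v)$ with a sufficiently small Lipschitz constant is added to $g$.

*Remark 6:* Time dependence is not needed. Replace $e_j$ by $e(t)=\exp(i\pi t/4)$ on $[0,4]$. Grouping the times $t,t+1,t+2,t+3$, all the sums above become integrals with the same values and bounds. In the variables $Z=\bar e^{\,2}z$ and $V=\bar ev$, the resulting Lipschitz differential inclusion in $\mathbb R^6$ is autonomous. This linear change of variables preserves all the conditions, so Theorem 2 holds for an autonomous inclusion as well.

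*Remark 7:* The example uses the nonconvexity of the transversality condition. Clarke's gradient of $g$ at $(1,5)$, and hence at the origin, contains $(5\lambda,-1-\lambda)$ for all $\lambda\in[0,1]$. For $\lambda=(3-\sqrt5)/2$ this point solves $q=p^2$. So the obstruction disappears if $\partial g$ is replaced by $\partial^Cg$ in (1), and Theorem 2 makes no claim about that weaker condition or about smooth costs.

Passing to the symmetric subdifferential $\partial g\cup(-\partial(-g))$ does not remove the obstruction. Regular supergradients of $g$ exist only where the argument of the positive part in (9) is nonzero. There, either $q=0$ and $|p|=1$, or $|q|\ge5$ and $|p|\le2+\eta$. Both alternatives pass to the limit and exclude $q=p^2$.
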